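# Asymptotics of Random Feature Selection in the Polynomial Scaling Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The width of a random feature model is both the number of neurons that are drawn and the number that are used. Hu, Lu and Misiakiewicz computed the error of this model on the $d$-dimensional sphere when the width is polynomial in $d$. We separate the two roles: we draw $M$ random neurons and keep the best $p$.

For a typical target, we compute the exact limit of the approximation error whenever $M/p\to\infty$ and $\log M\le d^{1-\delta}$. The degree-$\ell$ component is fitted when $p\log(M/p)\asymp d^\ell$, along an explicit curve that is the same for all these pool sizes. A greedy procedure attains this curve in one pass over the pool. We also compute the optimal test error from $n\asymp d^\ell$ samples. For single-index targets and $\log M=o(d^{1/\ell})$, the transition occurs instead at $p\asymp (d/\log(M/p))^\ell$, along a second explicit curve. Selection therefore breaks Gaussian equivalence, even for the square loss. The main tool is a sharp small-ball inequality for sums of random spherical harmonics.

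## 1 Introduction

Consider the problem of fitting a function $f_*$ on the sphere $\mathbb S^{d-1}(\sqrt d)$ with a two-layer network
$$h_a(x)=\sum_j a_j\,\sigma(\langle w_j,x\rangle).$$
In the random feature model, the weights $w_j$ are independent and uniform on $\mathbb S^{d-1}$, and only $a$ is fitted. In high dimension, the error of this model decreases along a staircase. The degree-$\ell$ part of $f_*$ is fitted when the width $p$ passes the dimension $N_\ell\sim d^\ell/\ell!$ of the degree-$\ell$ spherical harmonics [GMMM21, MMM22].

Hu, Lu and Misiakiewicz [HLM24, Theorem 4] determined the shape of each step. Their formula says that the unfitted fraction $B$ of the degree-$\ell$ energy solves
$$1-B+z\Big(\frac1B-1\Big)=\lim\frac{p}{N_\ell}.\tag{1}$$
Here $z$ is the energy of $\sigma$ above degree $\ell$, divided by its energy at degree $\ell$. The term $1-B$ is a dimension count. The second term accounts for the high-degree parts of the neurons, which add up as noise.

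Equation (1) assumes that every neuron drawn is used. The cost of storing and evaluating a network, however, depends only on the neurons that are kept. This suggests two questions:

1. What replaces (1) if we draw $M\gg p$ neurons and keep the best $p$?
2. Can this error be reached without searching over subsets, and what does a finite sample add to it?

Given a pool $W=(w_1,\dots,w_M)$ of independent uniform weights, define
$$\mathcal F_p(W)=\{h_a:\ a\in\mathbb R^M,\ \|a\|_0\le p\},\qquad R_{\rm sel}(f_*)=\inf_{h\in\mathcal F_p(W)}\|f_*-h\|_{L^2}^2 .$$
Our main result is that, for a typical target, (1) becomes
$$\log\frac1B+z\Big(\frac1B-1\Big)=\lim\frac{2p\log(M/p)}{N_\ell}.\tag{2}$$

The random matrix methods behind (1) do not give (2). There are $e^{\Theta(N_\ell)}$ subsets, so the answer depends on events of probability $e^{-\Theta(N_\ell)}$. At that scale, spherical harmonics do not behave like Gaussian vectors. We show that they obey the Gaussian large deviation bound, with its exact constant, in every direction that is *flat* in the sense of Section 3. This one inequality gives the lower bound and also drives the analysis of the greedy procedure.

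### 1.1 Summary of the asymptotics

Write $L=\log(M/p)$.

**Typical targets.** The $\ell$-th step occurs at $p\asymp d^\ell/L$. A pool of size $d^\kappa$ with $\kappa>\ell$ moves it to $p\asymp d^\ell/\log d$. A pool of size $\exp(d^\alpha)$ with $0<\alpha<1$ moves it to $p\asymp d^{\ell-\alpha}$. Its shape is always (2).

**Greedy selection is optimal.** A procedure that inspects each neuron once matches the best subset.

**Finite samples.** The fraction of degree-$\ell$ energy learned by the best rule is a product. One factor is $1-B$, and the other is the fraction learned by the Bayes estimator.

**Single-index targets.** Without selection, the expected error depends on the target only through its energy at each degree. With selection, a single-index target saves a factor of order $L^\ell$ in width, compared with $L$ for a typical target.

### 1.2 Related work

Precise asymptotics for random features beyond the linear scaling appear in [HLM24, DLM24]. These results use all the features that are drawn. The paper [WHL+25] shows that Gaussian equivalence can fail in the quadratic scaling for general losses and low-dimensional targets. The failure found here occurs for the square loss and is caused by selection.

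Pruning the neurons of a random two-layer network is equivalent to using random features, up to polynomial factors in the width [MYSS20]. See [FGMN26] for lower bounds on neuron pruning and [XSSW21] for pruned random feature models. Sampling and greedy arguments give squared error $O(1/p)$, with a constant governed by a variation norm of the target [Bar93]. To our knowledge, the limit of $R_{\rm sel}$ has not been computed before.

The closest results come from lossy compression. Sparse regression codes built on an i.i.d. Gaussian dictionary attain Shannon's distortion–rate function [VJT14], even with a batchwise greedy encoder [VST14]. This is the Gaussian analogue of (2) with $z=0$. Our procedure is the encoder of [VST14], with different step sizes and a correction for low degrees. The analysis there relies on the dictionary being Gaussian in every direction, which is false for neurons. The Gaussian rate function in Proposition 3 below is also classical in source coding; see [DK02].

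Our proofs borrow three further ideas: a Fourier positivity argument from [Ban93], the integration by parts used for Laplace eigenfunctions in [Mec09], and the transport argument of [Tal96].

### 1.3 Notations

All limits are as $d\to\infty$, and "w.h.p." means with probability tending to one. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the uniform probability measure. Constants $c,C$ do not depend on $d$. We write $\mathrm{KL}$ for relative entropy and $\mathsf h$ for differential entropy. We fix $\ell\ge1$ and set $N=N_\ell$.

## 2 Main Results

### 2.1 Functional space over the sphere

The following facts are standard; see [AH12]. Let $V_k$ be the space of degree-$k$ spherical harmonics, $N_k$ its dimension, and $\mathsf P_k$ the projection onto it. Let $q_k$ be the orthonormal Gegenbauer polynomial, and let $\phi_k(w)=q_k(\langle w,\cdot\rangle)$, a unit vector of $V_k$. For $v\in V_k$ and uniform $w$,
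$$\langle v,\phi_k(w)\rangle=\frac{v(\sqrt d\,w)}{\sqrt{N_k}},\qquad \mathbb E_w\big[\langle v,\phi_k(w)\rangle\,\phi_j(w)\big]=\mathbf 1_{j=k}\,\frac{v}{N_k}.\tag{3}$$

We have $\langle\phi_k(w),\phi_k(w')\rangle=Q_k(\langle w,w'\rangle)$, where
$$Q_k(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,U\big)^k\tag{4}$$
and $U$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. Hence $Q_1(t)=t$, and
$$\sup_{k\ge2}|Q_k(t)|\le t^2+\frac1{d-1},\qquad \sup_{k\ge j}|Q_k(t)|\le C_j\Big(t^2+\frac1d\Big)^{j/2}.\tag{5}$$

If the law of $w$ is invariant under the rotations fixing a unit vector $w_*$, then
$$\mathbb E\,\phi_k(w)=\mathbb E[Q_k(\langle w,w_*\rangle)]\,\phi_k(w_*).\tag{6}$$
For uniform $w$, the variable $\langle w,w_*\rangle$ has density proportional to $(1-t^2)^{(d-3)/2}$, and
$$\mathbb P(|\langle w,w_*\rangle|>t)\le2e^{-dt^2/2}.\tag{7}$$

### 2.2 Assumptions

Let $\mu_k$ be the normalized Hermite coefficients of $\sigma$.

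**Assumption 1.** The activation $\sigma$ has polynomial growth and is not almost everywhere equal to a polynomial. Moreover, $\mu_k\ne0$ for $0\le k\le\ell$.

Set $z=\sum_{k>\ell}\mu_k^2/\mu_\ell^2$, which is $\zeta^{-2}$ in [HLM24]. We have $\sigma(\langle w,\cdot\rangle)=\sum_k\mu_{k,d}\,\phi_k(w)$. By dominated convergence, $\mu_{k,d}\to\mu_k$ and $\sum_k\mu_{k,d}^2\to\sum_k\mu_k^2$.

**Assumption 2.** The target is
$$f_*=f_{<\ell}+\sum_{k\ge\ell}F_k\,\frac{g_k}{\sqrt{N_k}}.$$
Here $f_{<\ell}$ is a deterministic polynomial of degree less than $\ell$ with $\|f_{<\ell}\|\le C$. The $g_k$ are standard Gaussian vectors in $V_k$, independent of each other and of $W$. The constants satisfy $F_\ell>0$ and $F_{>\ell}^2:=\sum_{k>\ell}F_k^2<\infty$.

This is the random target of [HLM24], specialized to Gaussian coefficients.

### 2.3 Statement of the main theorems

**Theorem 1 (Approximation error).** *Let Assumptions 1 and 2 hold. Suppose that, for some $\delta>0$,*
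$$L=\log(M/p)\to\infty,\qquad \log M\le d^{1-\delta},\qquad \frac{2pL}{N}\to\psi_1\in(0,\infty).$$
*Let $B\in(0,1)$ be the unique solution of $\log(1/B)+z(1/B-1)=\psi_1$. Then*
$$\mathbb E\,\big|R_{\rm sel}(f_*)-F_\ell^2B-F_{>\ell}^2\big|\to0 .$$
*The expected error of the one-pass procedure of Section 4.3 converges to the same limit.*

Now suppose that we only observe $y_i=f_*(x_i)+\varepsilon_i$ for $i\le n$. The $x_i$ are independent and uniform, and the $\varepsilon_i$ are independent $\mathsf N(0,\rho_\varepsilon^2)$ variables with $\rho_\varepsilon>0$. A *selection rule* is a measurable map from the sample and the pool to a network $\hat h\in\mathcal F_p(W)$.

**Theorem 2 (Optimal test error).** *In the setting of Theorem 1, let $n/N\to\psi_2\in(0,\infty)$ and $\varsigma=(F_{>\ell}^2+\rho_\varepsilon^2)/F_\ell^2$. Let $S\in(0,1)$ solve $1-S+\varsigma(1/S-1)=\psi_2$. Then*
$$\inf_{\hat h}\ \mathbb E\|f_*-\hat h\|^2\ \to\ F_\ell^2\big[1-(1-S)(1-B)\big]+F_{>\ell}^2,$$
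*where the infimum is over all selection rules.*

Theorem 1 is proved in Section 4, and Theorem 2 in Appendix C.

### 2.4 Discussion

**The value of selection.** Compare (1) and (2) at the same $B$. Since $\log(1/B)>1-B$, selection reduces the width by a factor smaller than $2L$. The factor approaches $2L$ as $B\to0$ or $B\to1$.

For example, ReLU at $\ell=2$ has $z=\pi-3$. Reaching $B=0.1$ takes about $2.17N$ random neurons, or about $1.79N/L$ selected ones.

**Range of validity.** The exponent $\delta$, and the assumption that $\sigma$ is not a polynomial, are used only to bound $\|a\|_2$ in Step 1 of Section 4.2. If we impose $\|a\|_2\le A$ for a constant $A\ge F_\ell/|\mu_\ell|$, the proof of Theorem 1 applies whenever $\log M=o(d)$. We do not treat bounded $M/p$, or pools with $\log M\gtrsim d$.

## 3 Comparison with a Gaussian Covariate Model

The Gaussian covariate model of [HLM24] replaces each $\phi_k(w_j)$, $k\geq 1$, by an independent $\mathsf N(0,I/N_k)$ vector. We now describe what remains of this equivalence at the scale of large deviations.

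For $u\in V_k$, let
$$\|u\|_*=\sup_{w\in\mathbb S^{d-1}}|\langle u,\phi_k(w)\rangle|.$$
We call $u$ *flat* if $\|u\|_*=O(\sqrt d)$. A standard Gaussian vector is flat w.h.p., by Lemma 1 below. The vector $\sqrt{N_k}\,\phi_k(w_*)$ has about the same length, but is not flat when $k\ge2$.

**Proposition 1 (Small-ball inequality).** *Fix $k\ge1$, constants $\lambda,K>0$, and a sequence $\Lambda=o(d)$. Let $m\le d^K$ and let $a\in\mathbb R^m$ satisfy $\max_ja_j^2\le\Lambda$. For independent uniform $w_j$, put*
$$T=\sum_{j\le m}a_j\phi_k(w_j),\qquad s=\|a\|^2/N_k.$$
*Then, for all $u,v\in V_k$ with $\|u\|_*\le K\sqrt d$,*
$$\log\mathbb E\,e^{-\frac\lambda2\|v-T\|^2}\le-\frac{N_k}2\log(1+\lambda s)+\frac{s+1/\lambda}2\|u\|^2-\langle u,v\rangle+o(1)\|a\|^2+\lambda\Lambda+1 .$$
*The $o(1)$ is uniform in $m,a,u,v$.*

In the Gaussian model, the left side equals the minimum over all $u$ of the first three terms on the right. The proof is in Appendix A.

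The Gaussian model is invariant under every orthogonal map of $V_\ell$. Its selection error therefore has the same law for all unit targets in $V_\ell$. The next theorem shows that this is false for neurons.

**Theorem 3 (Single-index targets).** *Let $\ell\ge2$, let Assumption 1 hold, and let $f_*=q_\ell(\langle w_*,\cdot\rangle)$ for a fixed unit vector $w_*$. Suppose that*
$$L\to\infty,\qquad L^\ell=o(d),\qquad \frac{p}{4^{\ell-1}}\Big(\frac{2L}{d}\Big)^\ell\to\omega\in(0,\infty).$$
*Then, in probability,*
$$R_{\rm sel}(f_*)\to\frac{1+z}{1+z+\omega}.$$

At this width $pL=o(N)$. By Theorem 1 and monotonicity in $p$, a typical unit target in $V_\ell$ still has error $1-o(1)$. The constant $4^{\ell-1}$ comes from the extremal property of Chebyshev polynomials, as the proof in Appendix D shows.

## 4 Proof of Theorem 1

### 4.1 Some background and notations

Rescale so that $F_\ell=\mu_{\ell,d}=1$. Write $g=g_\ell$ and $\beta=g/\sqrt N$. Let $T_k(a)=\sum_ja_j\phi_k(w_j)$, so that $h_a=\sum_k\mu_{k,d}T_k(a)$. Note that $p/d^{\ell-1}\asymp d/L\to\infty$.

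We prove that $R_{\rm sel}\ge B+F_{>\ell}^2-o(1)$ w.h.p., and that the greedy procedure has expected error at most $B+F_{>\ell}^2+o(1)$. Since $R_{\rm sel}\ge0$, these two bounds imply the theorem.

**Lemma 1.** *Let $Y\in V_k$ satisfy $\mathbb Ee^{\langle v,Y\rangle}\le e^{\|v\|^2/2}$ for all $v$. Then $\mathbb P(\|Y\|_*>C_k\sqrt d)\le e^{-d}$.*

*Proof.* On each great circle, $w\mapsto\langle Y,\phi_k(w)\rangle$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, it is $k\|Y\|_*$-Lipschitz for the geodesic distance. Thus $\|Y\|_*$ is at most twice the maximum over a $1/(2k)$-net. Such a net can be chosen with at most $(Ck)^d$ points, and a union bound concludes. ∎

**Lemma 2.** *Given $f\in L^2$, one can use $m$ fresh random neurons to build a network $h'$ with*
$$\mathbb E\|f-h'\|^2\le\|\mathsf P_{\ge\ell}f\|^2+\frac{Cd^{\ell-1}}m\|\mathsf P_{<\ell}f\|^2 .$$

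*Proof.* Give the neuron $w$ the coefficient $m^{-1}\sum_{k<\ell}N_k\mu_{k,d}^{-1}\langle f,\phi_k(w)\rangle$. By (3), $\mathbb Eh'=\mathsf P_{<\ell}f$, and the variance of $h'$ is at most $Cm^{-1}\sum_{k<\ell}N_k\|\mathsf P_kf\|^2$. ∎

### 4.2 The lower bound

Fix $\epsilon\in(0,1)$. In this subsection, $C$ does not depend on $\epsilon$.

**Step 1: The coefficients are bounded.** By (7), w.h.p. $\langle w_i,w_j\rangle^2\le6d^{-\delta}$ for all $i\ne j$. Choose $k$ with $\mu_k\ne0$ and $\delta k/2>\ell$. Since $p\le d^\ell$, (5) and Gershgorin's theorem give $\|T_k(a)\|^2\ge\|a\|^2/2$ for every $p$-sparse $a$.

An optimal network satisfies $\|h_a\|\le2\|f_*\|$, which is bounded w.h.p. We may therefore restrict to $\|a\|\le A$ for a constant $A$.

**Step 2: Discretization.** Let $\mathcal A$ be the set of $p$-sparse vectors with entries in $\epsilon p^{-1/2}\mathbb Z$ and norm at most $A+1$. Since $L\to\infty$,
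$$|\mathcal A|\le(eM/p)^pe^{C_\epsilon p}=e^{(1+o(1))pL}.$$
Round the entries of $a$ independently and without bias to adjacent grid points. The result lies in $\mathcal A$, and the expected squared error increases by at most $C\epsilon^2$. It thus suffices to bound the error on $\mathcal A$.

For $a\in\mathcal A$, write $a=a^\flat+a^\sharp$, where $a^\sharp$ contains the entries with $|a_j|>1/(\epsilon\sqrt p)$. Then $\|a^\sharp\|_0\le C\epsilon^2p$.

**Step 3: The high-degree noise cannot be cancelled.** Fix $k$ with $pL=o(N_k)$, and a deterministic $v\in V_k$. We claim that w.h.p.
$$\|T_k(a)-v\|^2\ge\|a^\flat\|^2-\epsilon\qquad\text{for all }a\in\mathcal A.\tag{8}$$

For a given $a$, condition on the neurons in the support of $a^\sharp$. Apply Proposition 1 to the coefficients $\sqrt{pL}\,a^\flat$, whose squares are at most $L/\epsilon^2$, with $u=0$ and $\lambda=4/\epsilon$. Here $s\to0$, so
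$$\log\mathbb E\exp\Big(-\frac{\lambda pL}2\|T_k(a)-v\|^2\Big)\le-\frac{\lambda pL}2\|a^\flat\|^2+o(pL).$$
By Markov's inequality, (8) fails for this $a$ with probability at most $e^{-(2-o(1))pL}$. A union bound proves the claim.

Take $v=0$ and sum over sufficiently many degrees $k>\ell$. This gives $\|\mathsf P_{>\ell}h_a\|^2\ge z\|a^\flat\|^2-C\epsilon$.

Given $W$, the variable $\langle\mathsf P_{>\ell}f_*,h_a\rangle$ is centered Gaussian with variance at most $F_{>\ell}^2\|\mathsf P_{>\ell}h_a\|^2/N_{\ell+1}$. Since $\log|\mathcal A|=o(N_{\ell+1})$, w.h.p. it is $o(1)\|\mathsf P_{>\ell}h_a\|$ uniformly on $\mathcal A$. Also $\|\mathsf P_{>\ell}f_*\|^2\to F_{>\ell}^2$ in probability. Hence w.h.p.
$$\|\mathsf P_{>\ell}(f_*-h_a)\|^2\ge F_{>\ell}^2+z\|a^\flat\|^2-C\epsilon\qquad\text{for all }a\in\mathcal A.\tag{9}$$

**Step 4: The critical degree.** Each $X_j=\langle g,\phi_\ell(w_j)\rangle$ is standard normal. Therefore
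$$\mathbb E\sum_{j\le M}X_j^2\mathbf 1\{X_j^2>3L\}\le CM\sqrt L\,e^{-3L/2}=o(p).$$
So w.h.p. $\sum_{j\in I}X_j^2\le3L|I|+p$ for every set $I$. By Cauchy–Schwarz and Lemma 1, w.h.p. all $a\in\mathcal A$ satisfy
$$\langle\beta,T_\ell(a^\sharp)\rangle\le C\epsilon,\qquad\|g\|_*\le C\sqrt d,\qquad\|g\|^2\ge(1-\epsilon)N.\tag{10}$$

Fix $a$ and let $s=\|a^\flat\|^2$. Condition on $g$ and on the neurons in the support of $a^\sharp$, and assume that they satisfy (10). Apply Proposition 1 to the coefficients $\sqrt N a^\flat$, whose squares are $O(L/\epsilon^2)$, with
$$\lambda=\frac1B+\frac z{B^2},\qquad v=g-\sqrt N\,T_\ell(a^\sharp),\qquad u=\frac{\lambda g}{1+\lambda s}.$$
For any $B'$ and all large $d$, Markov's inequality gives
$$\mathbb P\big(\|\beta-T_\ell(a)\|^2+zs\le B'\big)\le\exp\Big\{-\frac N2\big[J(1+\lambda s)-\lambda B'-C\epsilon\big]\Big\},$$
where $J(x)=\log x+\lambda/x+z(x-1)$.

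Since $x^2J'(x)=x+zx^2-\lambda$, the minimum of $J$ is $J(1/B)=\psi_1+\lambda B$. Take $B'=B-C'\epsilon$ with $C'$ large. The probability is then at most $e^{-N(\psi_1+\epsilon)/2}$, whereas $|\mathcal A|\le e^{N(\psi_1+o(1))/2}$.

A union bound, combined with (9), gives $R_{\rm sel}\ge B+F_{>\ell}^2-C\epsilon$ w.h.p.

### 4.3 The upper bound

A greedy step gains the maximal correlation between the residual and a batch of neurons. We can estimate this gain when the residual is correlated with a Gaussian vector. We then show that every selection procedure leaves a residual with enough such correlation.

Let $\Delta=2L/N$, $m_0=\lfloor M/p\rfloor$ and $\eta=(L/d)^{1/4}$. We select using neurons whose low degrees are damped:
$$\Phi(w)=\eta\sum_{1\le k<\ell}\mu_{k,d}\,\phi_k(w)+\sum_{k\ge\ell}\mu_{k,d}\,\phi_k(w).$$
Then $\mathbb E\Phi(w)=0$, and $\|\Phi(w)\|^2$ is a constant that tends to $1+z$.

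**Proposition 2.** *There is a set $\mathcal U\subset V_\ell$ of standard Gaussian measure $1-o(1)$ such that, uniformly over $G\in\mathcal U$ and $r\in L^2$,*
$$\mathbb E\max_{j\le m_0}\langle r,\Phi(w_j)\rangle\ge\sqrt\Delta\,\Big(\frac{\langle r,G\rangle}{\sqrt N}-o(1)\|r\|\Big).$$

For a fixed vector $a$, let $\Pi_a$ be the law of $\sum_ja_j\phi_\ell(w_j)$ with independent uniform $w_j$.

**Proposition 3.** *Let $g\in V_\ell$, $a\in\mathbb R^m$ and $T\in V_\ell$ be jointly distributed, with $g$ standard Gaussian and $m\le d^C$. Suppose that $\|a\|^2/N\to s>0$ and $\max_ja_j^2/d\to0$ in probability. Suppose also that $\mathbb E\|T\|^2=O(N)$ and that, for a constant $\tau$,*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(T\mid g,a)\,\|\,\Pi_a\big)\le(\tau+o(1))N/2 .$$
*Then one can construct, from $(g,T)$ and external randomness, a standard Gaussian $G\in V_\ell$ independent of $g$ with the following property. The numbers $c_1=\mathbb E\langle g,T\rangle/N$ and $c_2=\mathbb E\langle G,T\rangle/N$ satisfy $c_2>0$ and*
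$$\frac{c_1^2+c_2^2}s-1-\log\frac{c_2^2}s\le\tau+o(1).\tag{11}$$

Both propositions are proved in Appendix B.

**Step 1: The procedure.** Let $\gamma=B/(B+z)$. For $\tau\ge0$, define $b=b(\tau)\in(0,1]$, and then $s,D,\alpha$, by
$$\tau=\log\frac1b+\Big(\frac1\gamma-1\Big)(1-b),\qquad s=\gamma(1-b),\qquad D=b^2+sb,\qquad\alpha=\gamma\sqrt{\frac b{b+s}}.$$
Then $b(0)=1$, $b(\psi_1)=B$, and $b'=-\gamma b/(b+s)$. The function $\alpha$ is decreasing and at most $1$. Direct differentiation and substitution give
$$s'=\alpha^2,\qquad D'=-2\alpha\sqrt D+\alpha^2,\qquad D(\psi_1)+zs(\psi_1)=B.\tag{12}$$

Reserve $\lceil\eta p\rceil$ neurons. From the others, form $p'=p-\lceil\eta p\rceil$ disjoint batches of size $m_0$. Start from $r_0=\beta$. For $j=1,\dots,p'$:

- set $a_j=(-1)^j\sqrt\Delta\,\alpha(j\Delta)$;
- let $w_{(j)}$ maximize $a_j\langle r_{j-1},\Phi(w)\rangle$ over batch $j$;
- set $r_j=r_{j-1}-a_j\Phi(w_{(j)})$.

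Let $h=\sum_ja_j\sigma(\langle w_{(j)},\cdot\rangle)$. The output is $h+h'$, where $h'$ is given by Lemma 2, applied to $f_*-h$ and the reserved neurons.

**Step 2: The gain in one batch.** Put $\vartheta_j=\Delta^{-1/2}(-1)^j\,\mathbb E\langle r_{j-1},\Phi(w_{(j)})\rangle$. Then $\vartheta_j\ge0$ because $\Phi$ is centered, and
$$\mathbb E\|r_j\|^2=\mathbb E\|r_{j-1}\|^2-2\Delta\,\alpha(j\Delta)\,\vartheta_j+\Delta\,\alpha(j\Delta)^2(1+z+o(1)).\tag{13}$$
In particular, $\mathbb E\|r_j\|^2\le C$ for all $j$.

Fix $\tau\in(0,\psi_1)$ and let $j=\lceil\tau/\Delta\rceil$. We claim that
$$\liminf\vartheta_j\ge\sqrt{D(\tau)}.\tag{14}$$

Let $T=\sqrt N\sum_{i<j}a_i\phi_\ell(w_{(i)})$, so that $\mathsf P_\ell r_{j-1}=(g-T)/\sqrt N$. There are at most $e^{jL}$ possible sequences of selected indices, and $g$ is independent of the pool. Hence
$$\mathrm{Law}(T\mid g)\le e^{jL}\,\Pi_{\sqrt N(a_i)_{i<j}}.$$
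Also $\sum_{i<j}a_i^2\to s(\tau)$ and $Na_i^2\le2L$. So Proposition 3 applies and gives (11).

We insert two elementary inequalities into (11):
$$-\log\frac{c_2^2}s\ge\log\frac1b+1-\frac{c_2^2}{sb},\qquad c_1^2+\frac{1-b}b(1-c_1)^2\ge1-b.$$
With $\tilde D=(1-c_1)^2+c_2^2$, the result is
$$\tau+o(1)\ge\log\frac1b+\frac{1-b}s-\frac{1-b}{sb}\,\tilde D .$$
By definition, $\tau=\log(1/b)-(1-b)+(1-b)^2/s$. It follows that $\tilde D\ge b^2+sb-o(1)=D(\tau)-o(1)$.

The vector $\tilde G=((1-c_1)g-c_2G)/\sqrt{\tilde D}$ is standard Gaussian, and $\mathbb E\langle r_{j-1},\tilde G\rangle/\sqrt N=\sqrt{\tilde D}$. The pair $(r_{j-1},\tilde G)$ is independent of batch $j$. Condition on it and apply Proposition 2 to $(-1)^jr_{j-1}$ and $(-1)^j\tilde G$.

When $(-1)^j\tilde G\notin\mathcal U$, bound the conditional gain below by zero. By Cauchy–Schwarz, this loses only $o(1)$ in expectation. This proves (14).

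**Step 3: Conclusion.** Sum (13), and use Fatou's lemma, (14) and (12):
$$\limsup\mathbb E\|r_{p'}\|^2\le1+\int_0^{\psi_1}\big(-2\alpha\sqrt D+(1+z)\alpha^2\big)\,d\tau=B .$$
By construction,
$$\|r_{p'}\|^2=\|\beta-\mathsf P_{\ge\ell}h\|^2+\eta^2\sum_{1\le k<\ell}\|\mathsf P_kh\|^2.$$
The $a_j$ alternate in sign and decrease in modulus, so $\|\mathsf P_0h\|=O(\sqrt\Delta)$. Since $h$ is independent of $\mathsf P_{>\ell}f_*$, we obtain
$$\mathbb E\|\mathsf P_{\ge\ell}(f_*-h)\|^2\le B+F_{>\ell}^2+o(1),\qquad\mathbb E\|\mathsf P_{<\ell}(f_*-h)\|^2\le C\eta^{-2}.$$
The additional error in Lemma 2 is at most $Cd^{\ell-1}/(\eta^3p)=O(\eta)$, which tends to zero. This completes the proof of Theorem 1. ∎

## Appendix A: Proof of Proposition 1

### A.1 Auxiliary lemmas

**Lemma 3.** *Let $H$ be a spherical harmonic of degree $k\ge1$ on $\mathbb S^{d-1}$, with $|H|\le b$. Then*
$$\log\mathbb Ee^H\le\frac{C_kb^2}d,\qquad\log\mathbb Ee^H\le\frac12\mathbb EH^2+\frac{C_kb^3}{d^2}.$$

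*Proof.* Let $\Gamma=|\nabla H|^2/(k(k+d-2))$, where $\nabla$ is the spherical gradient. Then $\mathbb E\Gamma=\mathbb EH^2$. Bernstein's inequality on great circles gives $0\le\Gamma\le Cb^2/d$. Since $\Gamma$ is a polynomial of degree at most $2k$, the same inequality shows that it is $Cb^2/d$-Lipschitz.

For $\theta\in[0,1]$, let $F(\theta)=\log\mathbb Ee^{\theta H}$. Let $\mathbb E_\theta$ be the expectation under the measure with density proportional to $e^{\theta H}$. Integration by parts gives
$$F'(\theta)=\mathbb E_\theta H=\theta\,\mathbb E_\theta\Gamma .$$
This proves the first bound.

The tilted measure has relative entropy $\theta F'-F\le Cb^2/d$ with respect to the uniform measure. Sub-Gaussian concentration on the sphere and the Donsker–Varadhan inequality therefore give
$$\mathbb E_\theta\Gamma-\mathbb E\Gamma\le C\,\mathrm{Lip}(\Gamma)\sqrt{\frac{\theta F'-F}{d}}\le\frac{Cb^3}{d^2}.$$
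Integrating $F'$ proves the second bound. ∎

**Lemma 4.** *Let $\pi$ be a nonzero finite positive measure on $V_k$ with nonnegative Fourier transform. Let $\nu$ be the probability measure proportional to $e^{-\lambda\|Y\|^2/2}\pi(dY)$. Then, for all $v$,*
$$\mathbb E_\nu e^{\sqrt\lambda\langle v,Y\rangle}\le e^{\|v\|^2/2}.$$

*Proof.* With $\xi\sim\mathsf N(0,\lambda I)$,
$$\int e^{-\lambda\|Y-y\|^2/2}\pi(dY)=\mathbb E_\xi\big[\hat\pi(\xi)e^{-i\langle\xi,y\rangle}\big].$$
Since $\hat\pi\ge0$, this is largest at $y=0$. Expand the square and take $y=v/\sqrt\lambda$. ∎

### A.2 Proof of the proposition

Write $\phi=\phi_k$.

**Step 1: Symmetrization.** We have the identity
$$-\frac\lambda2\|v-T\|^2=-\frac\lambda2\Big\|v-\frac u\lambda-T\Big\|^2+\langle u,T\rangle-\langle u,v\rangle+\frac{\|u\|^2}{2\lambda}.$$
Let $\varphi_j(\xi)=\mathbb E_we^{a_j\langle u+i\xi,\phi(w)\rangle}$, with the inner product extended bilinearly. Split the indices into two sets $I,I'$ such that $2\|a_I\|^2$ and $2\|a_{I'}\|^2$ are both at least $\|a\|^2-\Lambda$.

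The Fourier representation in Lemma 4 and Cauchy–Schwarz give
$$\mathbb Ee^{-\frac\lambda2\|v-T\|^2}\le e^{-\langle u,v\rangle+\|u\|^2/(2\lambda)}\sqrt{Z^IZ^{I'}},\qquad Z^I=\mathbb E_{\xi\sim\mathsf N(0,\lambda I)}\prod_{j\in I}|\varphi_j(\xi)|^2.\tag{15}$$

Relabel so that $I=\{1,\dots,r\}$. Let $\pi_j$ be the law of $a_j(\phi(w)-\phi(w'))$, for independent uniform $w,w'$, weighted by $e^{a_j\langle u,\phi(w)+\phi(w')\rangle}$. This is a finite positive measure with Fourier transform $|\varphi_j|^2$. Define
$$Z_j(\kappa)=\int e^{-\kappa\|Y\|^2/2}\,(\pi_1*\dots*\pi_j)(dY).$$
Then $Z_0=1$ and $Z^I=Z_r(\lambda)$.

**Step 2: Removing one neuron.** We claim that, uniformly over $j$ and $0<\kappa\le\lambda$,
$$Z_j(\kappa)\le(1+d^{-K})\exp\Big\{a_j^2\Big(\frac{\|u\|^2}{N_k}-\kappa+o(1)\Big)\Big\}\,Z_{j-1}\Big(\kappa-\frac{2\kappa^2a_j^2}{N_k}\Big).\tag{16}$$

Let $\nu$ be the probability measure proportional to $e^{-\kappa\|Y\|^2/2}(\pi_1*\dots*\pi_{j-1})(dY)$. Expanding the square gives
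$$\frac{Z_j(\kappa)}{Z_{j-1}(\kappa)}=e^{-\kappa a_j^2}\,\mathbb E_\nu\mathbb E_{w,w'}e^X,$$
where
$$X=a_j\langle u-\kappa Y,\phi(w)\rangle+a_j\langle u+\kappa Y,\phi(w')\rangle+\kappa a_j^2Q_k(\langle w,w'\rangle).$$

Choose $\epsilon_d\to0$ with $\epsilon_d^2d\gg\Lambda+\log d$. Let $\mathcal E$ be the event that $\|\sqrt\kappa\,Y\|_*\le C_k\sqrt d$ and $Q_k(\langle w,w'\rangle)\le\epsilon_d$. Lemmas 1 and 4, together with (5) and (7), give $\mathbb P(\mathcal E^c)\le3e^{-c\epsilon_d^2d}$.

To bound $\mathbb Ee^{2X}$, integrate over $Y$ by Lemma 4, and then over $w,w'$ by the first bound of Lemma 3. This gives $\mathbb Ee^{2X}\le e^{C\Lambda}$. By Cauchy–Schwarz, $\mathbb E[e^X\mathbf 1_{\mathcal E^c}]\le d^{-K}$ for large $d$.

On $\mathcal E$, bound the last term of $X$ by $\lambda a_j^2\epsilon_d$, and then drop the restriction on $(w,w')$. The first two terms of $X$ are spherical harmonics bounded by $C|a_j|\sqrt d$. Apply the second bound of Lemma 3 to each of them. Its error term is $C|a_j|^3/\sqrt d=o(1)a_j^2$. By (3) and the parallelogram law,
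$$\mathbb E[e^X\mathbf 1_{\mathcal E}]\le e^{o(1)a_j^2}\,\mathbb E_\nu\exp\Big\{\frac{a_j^2}{N_k}\big(\|u\|^2+\kappa^2\|Y\|^2\big)\Big\}.$$
The right side is at least $1$, so adding $d^{-K}$ costs at most a factor $1+d^{-K}$. This proves (16).

**Step 3: Iteration.** Put $\kappa_r=\lambda$ and $\kappa_{j-1}=\kappa_j(1-2\kappa_ja_j^2/N_k)$. These numbers are positive, since $\Lambda=o(N_k)$. They satisfy
$$\frac1{\kappa_{j-1}}\ge\frac1{\kappa_j}+\frac{2a_j^2}{N_k},\qquad\kappa_ja_j^2=\frac{N_k}2\log\frac{\kappa_j}{\kappa_{j-1}}-o(1)a_j^2 .$$
Summing over $j$ yields
$$\sum_{j\in I}\kappa_ja_j^2\ge\frac{N_k}2\log\Big(1+\frac{2\lambda\|a_I\|^2}{N_k}\Big)-o(1)\|a\|^2\ge\frac{N_k}2\log(1+\lambda s)-\lambda\Lambda-o(1)\|a\|^2 .$$
Iterating (16), and using $r\le d^K$, we obtain
$$\log Z^I\le\frac{\|a_I\|^2\|u\|^2}{N_k}-\frac{N_k}2\log(1+\lambda s)+o(1)\|a\|^2+\lambda\Lambda+1 .$$
The same bound holds for $I'$. Substituting both into (15) proves the proposition. ∎

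## Appendix B: Proof of Propositions 2 and 3

### B.1 Proof of Proposition 2

We restrict throughout to $\|G\|^2=(1+o(1))N$. It suffices to find, with probability $1-o(1)$ over $G$, a set $A_G\subset\mathbb S^{d-1}$ with
$$\mathbb P(w\in A_G)\ge\tfrac12Le^{-L},\qquad\Big\|\mathbb E[\Phi(w)\mid w\in A_G]-\sqrt\Delta\,\frac G{\sqrt N}\Big\|=o(\sqrt\Delta).\tag{17}$$
Indeed, pick the first of $w_1,\dots,w_{m_0-1}$ that lies in $A_G$, and pick $w_{m_0}$ if there is none. Since $\Phi$ is centered, its mean at the picked point is $1-o(1)$ times the conditional mean in (17). The maximum is at least the value at the picked point.

**The case $\ell=1$.** Write $G/\|G\|=\phi_1(w_*)$. Let $A_G$ be the cap around $w_*$ of measure $Le^{-L}$, and let $t=\langle w,w_*\rangle$. Since $1\ll L\ll d$, the density of $t$ gives $\mathbb E[t\mid A_G]\sim\sqrt{2L/d}$ and $\mathbb E[t^2\mid A_G]=O(L/d)$. Then (5) and (6) imply (17).

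**The case $\ell\ge2$.** Choose $\theta$ with $\mathbb P(\mathsf N(0,1)>\theta)=Le^{-L}$, and let
$$A_G=\{w:\langle G,\phi_\ell(w)\rangle>\theta\}.$$
Let $\chi=L^{-1}e^L\mathbf 1_{(\theta,\infty)}$, with normalized Hermite coefficients $\chi_n$. Then $\chi_0=1$ and $\chi_1\sim\sqrt{2L}$.

For $q\in[0,1]$, Gaussian hypercontractivity gives $\sum_n\chi_n^2q^n\le\|\chi\|_{1+q}^2\le e^{2Lq}$. Treating $|q|\le1/L$ and $|q|>1/L$ separately, we get
$$\sum_{n\ge j}\chi_n^2|q|^n\le e^2(L|q|)^je^{2L|q|}\qquad(|q|\le1).\tag{18}$$

Let $t=\langle w,w'\rangle$ for independent uniform $w,w'$, and let $Q=Q_\ell(t)$. By (5), (7) and $L=o(d)$, we have $\mathbb Ee^{4L|Q|}\le C$. Moreover, every fixed $L^r$ norm of $t$ is $O(d^{-1/2})$, and every fixed $L^r$ norm of $Q$ is $O(N^{-1/2})$.

Define
$$Z(G)=\mathbb E_w\,\chi(\langle G,\phi_\ell(w)\rangle),\qquad m(G)=\mathbb E_w\big[\chi(\langle G,\phi_\ell(w)\rangle)\,\Phi(w)\big].$$
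Then $\mathbb P(w\in A_G)=Le^{-L}Z(G)$, and the conditional mean in (17) is $m(G)/Z(G)$. Since $\mathbb EQ=0$, (18) gives
$$\mathbb E(Z-1)^2=\sum_{n\ge2}\chi_n^2\,\mathbb EQ^n=O(L^2/N)=o(1).$$

By (3), the Hermite terms of orders $0$ and $1$ in $m(G)$ are $0$ and $\chi_1G/N$. With $\kappa(t)=\langle\Phi(w),\Phi(w')\rangle$, it follows that
$$\mathbb E\Big\|m(G)-\frac{\chi_1G}N\Big\|^2=\sum_{n\ge2}\chi_n^2\,\mathbb E[\kappa(t)Q^n].$$
By (5), $\kappa(t)$ is a bounded multiple of $t$ plus a remainder of size $O(t^2+1/d)$. By (18), the remainder contributes $O(L^2/(dN))=o(L/N)$.

By parity, the multiple of $t$ contributes only when $n\ell$ is odd, which forces $n\ge3$ and $\ell\ge3$. Its contribution is then $O(L^3d^{-1/2}N^{-3/2})=o(L/N)$. Markov's inequality now gives (17). ∎

### B.2 Proof of Proposition 3

Fix $\epsilon>0$. Put $Z=T+\sqrt\epsilon\,\xi$, where $\xi$ is an independent standard Gaussian vector, and let $s'=s+\epsilon$.

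**Step 1: An upper bound on the entropy.** Given $g$, the vector $Z$ has a smooth positive density. Let $\Theta_g$ be the increasing triangular (Knothe) map from the standard Gaussian measure to this conditional law. Then $G=\Theta_g^{-1}(Z)$ is standard Gaussian and independent of $g$.

Put $\tilde c_2=\mathbb E\langle G,Z\rangle/N$. Gaussian integration by parts gives $\tilde c_2=N^{-1}\sum_i\mathbb E\,\partial_i\Theta_{g,i}(G)>0$. By a change of variables and Jensen's inequality,
$$\mathsf h(Z\mid g)=\mathsf h(G)+\sum_i\mathbb E\log\partial_i\Theta_{g,i}(G)\le\frac N2\log(2\pi e\,\tilde c_2^{\,2}).\tag{19}$$

**Step 2: A lower bound on the entropy.** Let $\varrho_a$ be the density of $\Pi_a*\mathsf N(0,\epsilon I)$. By data processing, and since conditioning reduces entropy,
$$(\tau+o(1))\frac N2\ge-\mathsf h(Z\mid g,a)-\mathbb E\log\varrho_a(Z)\ge-\mathsf h(Z\mid g)-\mathbb E\log\varrho_a(Z).\tag{20}$$

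Let $u=(c_1g+\tilde c_2G)/s'$. The numbers $c_1,\tilde c_2$ are bounded because $\mathbb E\|Z\|^2=O(N)$. So, on an event of probability $1-o(1)$, the vector $u$ is flat, $\|a\|^2/N=s+o(1)$, and $\max_ja_j^2=o(d)$.

Proposition 1 holds for every choice of $u$ and $v$. On this event, we may therefore apply it with $v=Z$ and $\lambda=1/\epsilon$:
$$\log\varrho_a(Z)\le-\frac N2\log(2\pi s')+\frac{s'+o(1)}2\|u\|^2-\langle u,Z\rangle+o(N).$$
Outside this event, use $\varrho_a\le(2\pi\epsilon)^{-N/2}$. By Cauchy–Schwarz, the exceptional event changes each expectation by $o(N)$. Thus
$$\mathbb E\log\varrho_a(Z)\le-\frac N2\Big[\log(2\pi s')+\frac{c_1^2+\tilde c_2^{\,2}}{s'}\Big]+o(N).$$

Together with (19) and (20), this is (11) with $(s',\tilde c_2)$ in place of $(s,c_2)$. In particular, $\tilde c_2$ is bounded away from zero. Since $|\tilde c_2-c_2|\le\sqrt\epsilon$, the proposition follows by letting $\epsilon\to0$ slowly with $d$. ∎

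## Appendix C: Proof of Theorem 2

Normalize $F_\ell=1$. Let $X=(x_i)_{i\le n}$, and let $\bar f=\mathbb E[f_*\mid X,y]$. For every selection rule, $\mathbb E\|f_*-\hat h\|^2=\mathbb E\|f_*-\bar f\|^2+\mathbb E\|\bar f-\hat h\|^2$. Hence
$$\inf_{\hat h}\mathbb E\|f_*-\hat h\|^2=\mathbb E\|f_*\|^2-\mathbb E\|\bar f\|^2+\mathbb E\,R_{\rm sel}(\bar f).\tag{21}$$

We will construct a standard Gaussian $G\in V_\ell$, independent of $W$, such that
$$\mathbb E\,\big\|\bar f-f_{<\ell}-\sqrt{1-S}\,G/\sqrt N\big\|^2\to0.\tag{22}$$
The first two terms on the right of (21) then sum to $S+F_{>\ell}^2+o(1)$. Since $\sqrt{R_{\rm sel}}$ is $1$-Lipschitz in the target, Theorem 1 shows that the last term tends to $(1-S)B$. So (22) implies the theorem.

**Step 1: The posterior mean.** Define $\Psi:V_\ell\to\mathbb R^n$ by $(\Psi v)_i=v(x_i)/\sqrt N$. Let $\mathbf Q_k=(Q_k(\langle x_i,x_j\rangle/d))_{i,j\le n}$, and put
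$$\mathbf K=\Psi\Psi^{\mathsf T}+\varsigma I=\mathbf Q_\ell+\varsigma I,\qquad\mathbf E=\sum_{k>\ell}F_k^2(\mathbf Q_k-I).$$
Given $X$, the vector $\tilde y=(y_i-f_{<\ell}(x_i))_i$ is centered Gaussian with covariance $\mathbf K+\mathbf E\succeq\rho_\varepsilon^2I$. Also $\mathbb E\|\mathbf E\|_F^2\le Cn^2/N_{\ell+1}=o(N)$.

Gaussian conditioning gives $\mathsf P_\ell\bar f=N^{-1/2}\Psi^{\mathsf T}(\mathbf K+\mathbf E)^{-1}\tilde y$. For $k>\ell$, it gives
$$\mathbb E\|\mathsf P_k\bar f\|^2=\frac{F_k^4}{N_k}\,\mathbb E\,\mathrm{Tr}\big[\mathbf Q_k(\mathbf K+\mathbf E)^{-1}\big]\le\frac{F_k^2\,n}{N_k}.$$
So the degrees above $\ell$ are negligible.

Put $a=\mathbf K^{-1/2}(\mathbf K+\mathbf E)^{-1/2}\tilde y$, so that $a\mid X\sim\mathsf N(0,\mathbf K^{-1})$. Let
$$T=\Psi^{\mathsf T}a=\sum_ia_i\,\phi_\ell(x_i/\sqrt d).$$
We have $\|\Psi^{\mathsf T}\mathbf K^{-1}\|_{\rm op}\le C$ and $\|(\mathbf K+\mathbf E)^{1/2}-\mathbf K^{1/2}\|_F\le C\|\mathbf E\|_F$. With the resolvent identity, these bounds show that $\sqrt N\,\mathsf P_\ell\bar f$ and $T$ both have mean squared distance $O(\mathbb E\|\mathbf E\|_F^2)=o(N)$ from $\Psi^{\mathsf T}\mathbf K^{-1}\tilde y$. It remains to couple $T$ with a Gaussian vector.

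**Step 2: The coupling.** The empirical spectral distribution of $\mathbf Q_\ell$ converges in probability to the Marchenko–Pastur law of ratio $\psi_2$ [LY22, Mis22]. Put $s=(1-S)/S$. The Stieltjes transform of this law and its integral give
$$\frac{\mathrm{Tr}\,\mathbf K^{-1}}N\to s,\qquad\frac{\log\det\mathbf K}N\to\psi_2\log\frac{\psi_2}s+S-1-\log S .$$
Both limits hold in $L^1$, since $\mathbf K\succeq\varsigma I$ and $\mathrm{Tr}\,\mathbf Q_\ell=n$.

It follows that $\|a\|^2/N\to s$ in probability and $\mathbb E\|T\|^2/N\to\psi_2-\varsigma s=1-S$. Also $\max_ia_i^2\le\log^2d$ w.h.p. Writing $\mathsf I$ for mutual information, data processing gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(T\mid a)\,\|\,\Pi_a\big)\le\mathsf I(X;a)\le\mathbb E\,\mathrm{KL}\big(\mathsf N(0,\mathbf K^{-1})\,\|\,\mathsf N(0,sI/\psi_2)\big).$$
By the two limits above, the right side is $\frac N2(S-1-\log S)+o(N)$.

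Apply Proposition 3, with an independent dummy vector in the role of $g$. Since $x-1-\log x$ is decreasing on $(0,1]$, (11) implies $c_2^2\ge sS-o(1)=1-S-o(1)$. Therefore
$$\frac1N\,\mathbb E\|T-\sqrt{1-S}\,G\|^2=2(1-S)-2c_2\sqrt{1-S}+o(1)\le o(1).$$
This proves (22). ∎

## Appendix D: Proof of Theorem 3

Normalize $\mu_{\ell,d}=1$. Put $t_*=\sqrt{2L/d}$ and $\xi_j=\langle w_j,w_*\rangle/t_*$. The hypotheses give
$$4^{1-\ell}p\,t_*^{2\ell}\to\omega,\qquad pL=o(N),\qquad p/d^{\ell-1}\to\infty.$$
By (4), the polynomials $\tilde Q_k(\xi)=t_*^{-k}Q_k(t_*\xi)$ converge coefficientwise to $\xi^k$. Let $\mathsf C$ be the monic Chebyshev polynomial of degree $\ell$, so that $|\mathsf C|\le2^{1-\ell}$ on $[-1,1]$.

**Lower bound.** Steps 1–3 of Section 4.2 apply unchanged, and (8) now also holds for $k=\ell$. It suffices to consider $a\in\mathcal A$ with $\|h_a\|\le C$. For such $a$, the numbers
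$$m_k=\langle\phi_k(w_*),T_k(a)\rangle=t_*^k\sum_ja_j\tilde Q_k(\xi_j),\qquad k\le\ell,$$
are bounded. In the expansion of $\mathsf C$ in $\tilde Q_0,\dots,\tilde Q_\ell$, the coefficients are bounded and the leading one tends to $1$. Hence
$$m_\ell=t_*^\ell\sum_ja_j\mathsf C(\xi_j)+o(1).\tag{23}$$

By (7), $\mathbb P(|\xi_j|>x)\le2e^{-Lx^2}$. For every fixed $\epsilon'>0$, this gives
$$\mathbb E\sum_{j\le M}\mathsf C(\xi_j)^2\,\mathbf 1\{|\xi_j|>1+\epsilon'\}=o(p).$$
So w.h.p. $\sum_{j\in I}\mathsf C(\xi_j)^2\le4^{1-\ell}|I|+o(p)$ for all sets $I$ with $|I|\le p$. Applying Cauchy–Schwarz in (23), separately to $a^\flat$ and $a^\sharp$, yields
$$|m_\ell|\le\sqrt\omega\,\|a^\flat\|+C\epsilon .$$

Now use (8) at degree $\ell$, with $v$ ranging over a finite $\epsilon$-net of a bounded interval of multiples of $\phi_\ell(w_*)$. We obtain
$$\|f_*-T_\ell(a)\|^2=(1-m_\ell)^2+\|T_\ell(a)-m_\ell\phi_\ell(w_*)\|^2\ge(1-m_\ell)^2+\|a^\flat\|^2-C\epsilon .$$
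The higher degrees add at least $z\|a^\flat\|^2-C\epsilon$. Thus, w.h.p.,
$$R_{\rm sel}\ge\min_{m\in\mathbb R}\Big\{(1-m)^2+\frac{(1+z)m^2}\omega\Big\}-C\epsilon=\frac{1+z}{1+z+\omega}-C\epsilon .$$

**Upper bound.** For $0\le i\le\ell$, let $u_i=\cos(i\pi/\ell)$ and $\nu_i=\prod_{j\ne i}(u_i-u_j)^{-1}$. Then $\sum_i\nu_iu_i^k=\mathbf 1_{k=\ell}$ for $k\le\ell$. The sign of $\nu_i$ is $(-1)^i$, and $\mathsf C(u_i)=(-1)^i2^{1-\ell}$. It follows that $\sum_i|\nu_i|=2^{\ell-1}$.

Reserve $p''$ neurons, where $d^{\ell-1}\ll p''\ll p$. Consider the slabs $\{|\xi-u_i|\le\epsilon_d\}$. If $\epsilon_d\to0$ slowly enough, each has probability much larger than $e^{-L}$. So w.h.p. each slab contains at least $p$ unreserved neurons.

Condition on which neurons fall in which slab. Take the first $p_i=\lfloor(p-p'')2^{1-\ell}|\nu_i|\rfloor$ neurons from slab $i$. They are independent and uniform on that slab; write $\mathbb E_i$ for the corresponding expectation.

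Since $\mathbb E_i\tilde Q_k(\xi)\to u_i^k$ and the Vandermonde matrix is invertible, there are $\nu_i'\to\nu_i$ with
$$\sum_i\nu_i'\,\mathbb E_i\tilde Q_k(\xi)=\mathbf 1_{k=\ell}\qquad(k\le\ell).$$
Let $m=\omega/(1+z+\omega)$, and give each selected neuron in slab $i$ the coefficient $m\nu_i'/(p_it_*^\ell)$. Then $\|a\|^2\to m^2/\omega$.

By (6), $\mathsf P_{\le\ell}\,\mathbb Eh_a=mf_*$. By (5), $\|\mathsf P_{>\ell}\,\mathbb Eh_a\|=O(t_*)$. Independence of the neurons therefore gives
$$\mathbb E\|\mathsf P_{\ge\ell}(f_*-h_a)\|^2\le(1-m)^2+\frac{(1+z)m^2}\omega+o(1),\qquad\mathbb E\|\mathsf P_{<\ell}h_a\|^2\le C .$$
Lemma 2, applied with the reserved neurons, removes the low degrees at cost $o(1)$.

Since $R_{\rm sel}\le1$ always, we conclude that $\mathbb ER_{\rm sel}\le(1+z)/(1+z+\omega)+o(1)$. Together with the lower bound, this proves the theorem. ∎
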